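# Diffusion Sampling without Noise Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models give their network the current noise level as an input. Experiments suggest that this input can be dropped, but existing guarantees need data for which the noise level can be read off the noisy sample, such as data of low intrinsic dimension. We remove this requirement. For every distribution on $\mathbb R^d$ with bounded second moment, one time-independent score, accurate only in $L^2$, suffices to sample in polynomial time. With logarithmically many such scores, the number of evaluations is nearly linear in $d$. We also show that with $L$ scores, data radius $R$ and resolution $\sigma$, the required score accuracy scales as $(\sigma/R)^{\Theta(1/L)}$, and that no choice of noise distributions avoids this.

Our construction carries the *stacked discounted approximation* of Chen, Luo and Rosenberg (2022) from reinforcement learning to generative modeling. We replace the noise schedule by a short stack of memoryless layers, each of which has a stationary time reversal. We then show that a layer's score also determines when to leave the layer, through a stopping rule that tolerates $L^2$ errors.

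## 1 Introduction

A diffusion model generates a sample by starting from noise and removing it gradually, guided by learned score functions (Song and Ermon, 2019; Ho et al., 2020). The scores are indexed by the noise level, which the network receives as an input. This is called *noise conditioning*. With it, the theory is very general: $L^2$-accurate scores suffice to sample from any distribution with bounded second moment, in a number of steps nearly linear in the dimension (Chen et al., 2023; Benton et al., 2024). Every step of these samplers uses a different function.

*Blind* models use one function at all noise levels. They often work well (Kadkhodaie and Simoncelli, 2021), which led Sun et al. (2025) to ask whether noise conditioning is necessary at all. The existing sampling guarantees rest on the fact that the noise level can sometimes be recovered from the noisy point. The strongest that we know, by Kadkhodaie et al. (2026), assumes low intrinsic dimension. In general, recovery is impossible. If the data are an equal mixture of $N(0,I)$ and $N(0,2I)$, a point of squared norm $3d$ is equally consistent with noise variances $1$ and $2$, however large $d$ is. To our knowledge, it was open whether a blind model can sample from arbitrary distributions in polynomial time.

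We answer this question positively and quantify what conditioning buys. Let $R^2$ bound the second moment, let $\sigma$ be the resolution, and let $\varepsilon$ be the target error in total variation.

- In Section 3, we introduce *stacked discounted noise*. Chen, Luo and Rosenberg (2022) replace a policy that changes at every step by a few stationary policies, each used for a geometrically distributed time. We treat the reverse drift as such a policy and build the noising process from $L$ memoryless layers. Reversing one layer takes a single time-independent score.

- In Section 4, we give a sampler that uses only these $L$ scores and assumes only the moment bound. For $L=1$ there is no conditioning, and both the number of evaluations and the inverse score accuracy are polynomial in $d$, $R/\sigma$ and $1/\varepsilon$. For $L=O(\log(2dR/(\sigma\varepsilon)))$, the sampler makes $\tilde O(d/\varepsilon^3)$ evaluations and depends on $R/\sigma$ only through logarithms.

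- In Section 5, we prove that any $L$ scores must be accurate to $O((\sigma/R)^{1/(2L+1)})$, already in one dimension and with unlimited evaluations. For fixed $d$ and $\varepsilon$, our sampler needs accuracy $(\sigma/R)^{1/L}$ up to logarithms. The trade-off achieved by the stack is therefore optimal up to a constant factor in the exponent.

Our rates are weaker than the best rates for conditioned models in two ways. The dependence on $\varepsilon$ is worse, and the score error is amplified by $\sqrt d$. The gain is in the number of functions to be learned, which drops from polynomial to logarithmic, or to one.

**Other Techniques** A blind sampler has no clock, so it must decide when a layer has been reversed. The correct stopping rate involves the divergence of the score, about which an $L^2$ guarantee gives no pointwise information. We estimate the accumulated rate along the sampler's own path. The error splits into a martingale in the noising direction, a martingale in the denoising direction, and a term with no derivatives. We also show that memorylessness makes the score smooth on average, so no Lipschitz assumption is needed.

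**Related Work** Besides the works above, Sahraee-Ardakan et al. (2026) interpret blind models as Riemannian gradient flows and study their stability. Chávez (2026) relates the redundancy of conditioning to identifiability of the noise level. Time-independent denoising score matching is also discussed by Li et al. (2019) and Wedenig and Peharz (2026).

It is classical that a Markov process reversed from an exponential time is time-homogeneous (Nagasawa, 1964). Christensen et al. (2025) build generative models in continuous time by reversing from a random time, with a first-hitting stopping rule for low-dimensional data. Their work is the closest to our single layer. We add the stack, a stopping rule for arbitrary data, and a guarantee that accounts for discretization and score error. Xu et al. (2022) obtain an autonomous flow by adding a coordinate that acts as a clock, whereas we stay in the original space. Carr (1998) used sums of exponential times to remove time dependence in optimal stopping.

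For conditioned models, Li and Yan (2025) obtain $\tilde O(d/\varepsilon)$ steps, and Gatmiry et al. (2026) obtain polylogarithmic dependence on $1/\varepsilon$. Xun and Price (2026) show that samplers querying fixed Gaussian noise levels need $\tilde\Omega(\sqrt d)$ distinct levels. Each of our scores averages over a continuum of levels.

Our one-step estimate follows the information-theoretic analyses of Benton et al. (2024), Conforti et al. (2025) and Reeves and Pfister (2025). The stopping rule draws on the trace estimator of Hutchinson (1989) and on the forward–backward martingale decomposition of Lyons and Zheng (1988).

## 2 Preliminaries

The data distribution $p$ on $\mathbb R^d$ is unknown, and $X\sim p$ satisfies $\mathbb E|X|^2\le R^2$. Let $\varphi_t$ be the density of $N(0,tI)$, and write $P_t\nu=\nu*\varphi_t$. Given $\sigma\in(0,R]$ and $\varepsilon\in(0,1)$, the goal is to output a point whose law is close to $P_{\sigma^2}p$ in total variation. This is the usual early-stopping target. It is within $\sigma\sqrt d$ of $p$ in the Wasserstein distance $W_2$.

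**Blind Scores** Let $T>0$ be a random variance with $\mathbb E[1/T]<\infty$, let $Z\sim N(0,I)$, and let $X,T,Z$ be independent. Denote by $\mu$ the density of $X+\sqrt T Z$. Denoising score matching (Vincent, 2011) with no noise input minimizes
$$\mathcal L(f)=\mathbb E\big|f(X+\sqrt TZ)+Z/\sqrt T\big|^2 .$$
By Tweedie's formula, the minimizer is the *blind score*
$$s(x)=\nabla\ln\mu(x)=-\mathbb E\big[Z/\sqrt T\,\big|\,X+\sqrt TZ=x\big], \tag{1}$$
and $\mathcal L(\hat s)-\mathcal L(s)=\mathbb E_\mu|\hat s-s|^2$. We call a measurable function $\hat s$ *$\varepsilon_{\rm sc}$-accurate* if
$$\mathbb E_\mu|\hat s-s|^2\le\varepsilon_{\rm sc}^2\,\mathbb E[1/T].$$
This definition is scale invariant. For constant $T$, it bounds the usual excess risk of noise prediction by $\varepsilon_{\rm sc}^2$. When $T$ is random, regressing on $X$ or on $Z$ gives a different function, and our results concern (1).

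**Models with $L$ Scores** The designer chooses the laws of $T_1,\dots,T_L$, knowing only $d,R,\sigma,\varepsilon$. The sampler receives an $\varepsilon_{\rm sc}$-accurate estimate $\hat s_j$ of each blind score and has no other access to $p$. Thus $L=1$ means no conditioning, and in general the network is told $\log_2L$ bits about the noise. A standard diffusion model has constant $T_j$ and one score per step. The data may not be padded or rescaled according to $T$, since that could reveal $T$ through the input.

**Key Parameters and Notations** We write $I(\nu)=\mathbb E_\nu|\nabla\ln\nu|^2$ for the Fisher information, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for half the $L^1$ distance. The range of scales is measured by
$$\Lambda=\frac{32\sqrt d\,R^2}{\sigma^2\varepsilon^3}.$$
We fix an integer $1\le L\le\ln\Lambda$ and set $\rho=\Lambda^{1/L}\ge e$. The notation $\tilde O(\cdot)$ hides powers of $\ln\Lambda$.

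## 3 Stacked Discounted Noise and Algorithm Template

A noising process with a fixed duration has a reversal that depends on the remaining time, like the optimal policy of a finite-horizon control problem. An exponentially distributed duration plays the role of discounting and makes the reversal stationary. However, a single duration must be long enough to forget the data, while the step size must be small enough to resolve the scale $\sigma$. This costs a polynomial in $\Lambda$.

Chen, Luo and Rosenberg (2022) meet a similar conflict in stochastic shortest path and resolve it by stacking a few discounted layers. Their layers all have the same mean duration. We let the durations grow geometrically, so that each layer covers a range of only $\rho$.

**Definition 1.** Let $\tau_0=\varepsilon\sigma^2/(2\sqrt d)$ and $\tau_j=\rho^j\tau_0$, so that $\tau_L=16R^2/\varepsilon^2$. Let $\zeta_0,\dots,\zeta_L$ be independent standard exponential variables. The *stacked discounted noise* is
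$$T_j=\sigma^2+\sum_{i=0}^j\tau_i\zeta_i,\qquad j=0,\dots,L.$$
We denote by $\mu_j$ the density of $X+\sqrt{T_j}Z$. Only the scores $s_j=\nabla\ln\mu_j$ with $j\ge1$ are learned.

The top of the stack has forgotten the data, and the bottom is close to the target. Moreover, adding a little noise changes each $\mu_j$ by an amount that does not depend on $d$.

**Lemma 2.** *We have $\mathrm{TV}(\mu_0,P_{\sigma^2}p)\le\varepsilon/4$ and $\mathrm{TV}(\mu_L,\mathrm{Law}(\sqrt{T_L}Z))\le\varepsilon/4$. For all $0\le j\le L$ and $u\ge0$,*
$$\mathbb E[1/T_j]\le\frac{2\ln\rho}{\tau_j},\qquad I(\mu_j)\le\frac{2d\ln\rho}{\tau_j},\qquad \mathrm{TV}(\mu_j,P_u\mu_j)\le\frac u{\tau_j}.$$

*Proof.* Pinsker's inequality gives $\mathrm{TV}(\varphi_{\sigma^2+u},\varphi_{\sigma^2})\le\sqrt{d/8}\,u/\sigma^2$. Averaging over $u=\tau_0\zeta_0$ proves the first claim. Pinsker's inequality also gives $\mathrm{TV}(N(x,tI),N(0,tI))\le|x|/(2\sqrt t)$. Since $\mathbb E\,\zeta_L^{-1/2}=\sqrt\pi\le2$, the second distance is at most $R/\sqrt{\tau_L}=\varepsilon/4$.

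Next, $\mathbb E[1/T_0]\le1/\sigma^2\le1/\tau_0$. For $j\ge1$, keeping only the last two terms of $T_j$ gives
$$\mathbb E[1/T_j]=\int_0^\infty\mathbb E\,e^{-vT_j}\,dv\le\int_0^\infty\frac{dv}{(1+\tau_{j-1}v)(1+\tau_jv)}=\frac{\ln\rho}{\tau_j-\tau_{j-1}}\le\frac{2\ln\rho}{\tau_j}.$$
By (1) and Jensen's inequality, $I(\mu_j)\le d\,\mathbb E[1/T_j]$. Finally, data processing gives $\mathrm{TV}(\mu_j,P_u\mu_j)\le\mathrm{TV}(\tau_j\zeta_j,\tau_j\zeta_j+u)=1-e^{-u/\tau_j}\le u/\tau_j$. ∎

**Reversing One Layer** Fix $j\ge1$ and abbreviate $\nu=\mu_{j-1}$, $\mu=\mu_j$, $\tau=\tau_j$ and $s=s_j$. For $u>0$, let $\nu^{[u]}$ be the average of $P_t\nu$ over $t=\tau\zeta_j$ conditioned on $t\le u$. For a step size $h$, define a discount factor, a stopping probability and a backward kernel by
$$\gamma=e^{-h/\tau},\qquad k(x)=\frac{(1-\gamma)\nu^{[h]}(x)}{\mu(x)},\qquad B(x,y)=\frac{\mu(y)\varphi_h(x-y)}{P_h\mu(x)}.$$

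**Lemma 3.** *We have $0\le k\le1$, and for all $u>0$,*
$$\mu=(1-e^{-u/\tau})\,\nu^{[u]}+e^{-u/\tau}P_u\mu, \tag{2}$$
$$\mu(x)\,(1-k(x))\,B(x,y)=\gamma\,\mu(y)\,\varphi_h(x-y), \tag{3}$$
$$\frac{\nu}{\tau\mu}=\frac1\tau-\frac12\operatorname{div}s-\frac12|s|^2. \tag{4}$$

*Proof.* By definition, $\mu=\int_0^\infty\tau^{-1}e^{-t/\tau}P_t\nu\,dt$. Splitting the integral at $u$ gives (2). Taking $u=h$ gives $1-k=\gamma P_h\mu/\mu\ge0$, and (3) follows. The heat equation $\partial_tP_t\nu=\frac12\Delta P_t\nu$ and integration by parts in $t$ give $\frac12\Delta\mu=(\mu-\nu)/\tau$. Since $\Delta\mu/\mu=\operatorname{div}s+|s|^2$, this is (4). ∎

Consider the chain that, at $x$, stops with probability $k(x)$ and otherwise moves according to $B$. Start it from $\mu$. The part that stops immediately has density $(1-\gamma)\nu^{[h]}$. By (3), the part that moves has density $\gamma\mu$ afterwards, so the situation repeats. The chain therefore outputs exactly $\nu^{[h]}$, which is close to $\nu$, and it never consults a clock. This suggests the following template.

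> **Algorithm 1** Template for Sampling with Stacked Discounted Noise
>
> **Initialize:** draw $T_L$ and $Z$, and set $x=\sqrt{T_L}Z$.
>
> **For** $j=L,\dots,1$: replace $x$ by $\mathrm{Reverse}_j(x)$, a procedure that evaluates only $\hat s_j$.
>
> **Return** $x$.

## 4 Algorithm and Results for Arbitrary Distributions

The kernel $B$ can be approximated by a Gaussian step in the usual way. The difficulty lies in $k$, a density ratio that the sampler is not given. We first describe the procedure and its guarantee, and then explain the analysis.

**Algorithm** The procedure $\mathrm{Reverse}_j(x)$ performs at most $N$ rounds and returns the current $x$ if it has not stopped by then. With $\hat s=\hat s_j$, $\tau=\tau_j$ and $h=h_j$, a round has three parts.

- **Reverse path.** Set $y_0=x$. For $i=0,\dots,n-1$, draw a fresh $\xi_i\sim N(0,I)$ and set
$$y_{i+1}=y_i+h\,\hat s(y_i)+\sqrt h\,\xi_i.$$

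- **Stopping statistic.** Compute
$$\hat a=\sum_{i=0}^{n-1}\Big(\frac h\tau-\frac12\big\langle\hat s(y_{i+1})-\hat s(y_i),\,y_{i+1}-y_i\big\rangle-\frac h2|\hat s(y_i)|^2\Big). \tag{5}$$

- **Stopping rule.** With probability $\hat V=\min\{1,e^{-\hat a}\}$, set $x=y_n$ and go to the next round. Otherwise stop and return $y_0$.

**Parameter tuning:** $\eta=\varepsilon/(400L)$, $\;n=\lceil2d\rho\ln\rho/\eta^2\rceil$, $\;h_j=\eta\tau_{j-1}/n$, and $N=\lceil(\rho/\eta)\ln(1/\eta)\rceil$.

The following is our main result. Its proof is in Appendix B.

**Theorem 4.** *Let $p$ be any distribution with $\mathbb E|X|^2\le R^2$, and let $\hat s_1,\dots,\hat s_L$ be $\varepsilon_{\rm sc}$-accurate. Algorithm 1 makes*
$$O\big(d\,L^4\rho^2\varepsilon^{-3}\ln\rho\,\ln(2L/\varepsilon)\big)$$
*score evaluations, with $O(d)$ further operations for each. Its output law $\hat p$ satisfies*
$$\mathrm{TV}(\hat p,P_{\sigma^2}p)\le\varepsilon+L\,\varepsilon_{\rm sc}\Big(4\sqrt d\,\ln\rho+170\sqrt{L\rho\ln\rho/\varepsilon}\Big).$$

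Taking $L=1$, so that $\rho=\Lambda$, shows that noise conditioning is not needed for polynomial-time sampling.

**Corollary 5.** *With one blind score, $\tilde O(d^2(R/\sigma)^4\varepsilon^{-9})$ evaluations give total variation error*
$$\varepsilon+\varepsilon_{\rm sc}\cdot\tilde O\big(\sqrt d+d^{1/4}(R/\sigma)\,\varepsilon^{-2}\big).$$

Taking $L=\lfloor\ln\Lambda\rfloor$, so that $\rho\le e^2$, removes the polynomial dependence on $R/\sigma$.

**Corollary 6.** *With $\lfloor\ln\Lambda\rfloor$ blind scores, $\tilde O(d/\varepsilon^3)$ evaluations give total variation error*
$$\varepsilon+\varepsilon_{\rm sc}\cdot\tilde O\big(\sqrt d+\varepsilon^{-1/2}\big).$$

The number of evaluations in Corollary 6 has the same dependence on $d$ as the bounds of Benton et al. (2024) and Li and Yan (2025). The network is told only $\log_2\ln\Lambda$ bits about the noise.

**Analysis highlights** Combining (2) with the convexity of Fisher information gives $\mathbb E_\mu\|\nabla s\|_F^2\le I(\nu)/\tau$. This bound is linear in $d$ and replaces a Lipschitz assumption. The same calculation shows that Gaussian steps approximate $B$ well.

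By (4), the stopping rate is a function of $s$ and $\operatorname{div}s$. Since $y_{i+1}-y_i$ is mostly Gaussian noise, the inner product in (5) is a randomized estimate of $h\operatorname{div}s$. A term-by-term bound would give an error that grows as $h$ shrinks, because $\hat s$ may be rough. We instead read the path in both directions. In the noising direction, the increment is independent of $y_{i+1}$, so the errors made at $y_{i+1}$ form a martingale. In the denoising direction, the errors made at $y_i$ form another. The remainder is $h\sum_i\langle\hat s-s,s\rangle(y_i)$, and it is the source of the factor $\sqrt d$.

Finally, $\hat a$ is noisy, so the sampler decides whether to stop only once per round. This leaves extra noise of variance at most $nh$. Under a deterministic schedule, the resulting total variation error would grow with $\sqrt d$. Here the next layer has a random duration, and by Lemma 2 the error is at most $nh/\tau_{j-1}$.

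## 5 Lower Bound for Any Choice of Noise

For fixed $d$ and $\varepsilon$, Theorem 4 asks for accuracy $(\sigma/R)^{1/L}$ up to logarithms. A requirement of this form is unavoidable. The proof is in Appendix C.

**Theorem 7.** *There is a universal constant $C$ with the following property. Let $d=1$ and $0<\sigma\le R$, and let $T_1,\dots,T_L$ be any positive random variables with $\mathbb E[1/T_j]<\infty$. There are distributions $p^+,p^-$ with second moment $R^2$, and functions $\hat s_1,\dots,\hat s_L$ that are $C(\sigma/R)^{1/(2L+1)}$-accurate for both, such that*
$$\mathrm{TV}(P_{\sigma^2}p^+,P_{\sigma^2}p^-)>0.09.$$
*Hence every sampler given these functions has error above $0.045$ for one of the two distributions.*

The two theorems determine how many scores are needed to tolerate polylogarithmically small errors.

**Corollary 8.** *Let $d=1$ and $\varepsilon_{\rm sc}=(\ln(R/\sigma))^{-3}$. As $R/\sigma\to\infty$, the least $L$ for which total variation error $0.04$ can be guaranteed is*
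$$\Theta\Big(\frac{\ln(R/\sigma)}{\ln\ln(R/\sigma)}\Big).$$

*Proof.* Apply Theorem 4 with $\varepsilon=0.02$ and $L=\lceil\ln\Lambda/\ln\ln\Lambda\rceil$. Then $\rho\le\ln\Lambda$, and the coefficient of $\varepsilon_{\rm sc}$ is $O(\ln^2\Lambda)$. Conversely, Theorem 7 forces $C(\sigma/R)^{1/(2L+1)}>\varepsilon_{\rm sc}$. ∎

**Analysis highlights** As in lower bounds for deconvolution (Fan, 1991), we perturb a smooth density by an oscillation of frequency $\omega$. We show that every noise distribution has a frequency $\omega_j$ such that the perturbation moves its normalized score by $O(\min\{\omega/\omega_j,\omega_j/\omega\}+1/\omega)$, in units where $R=1$. Spreading the noise over many levels does not widen this band. It remains to choose $\omega\le1/\sigma$ far from $1,\omega_1,\dots,\omega_L$.

## 6 Conclusion

One blind score suffices to sample from any distribution with bounded second moment in polynomial time. A logarithmic stack of scores removes the polynomial dependence on the range of scales, and nearly that many are necessary for this purpose. Several questions remain. We do not know whether the factor $\sqrt d$ on the score error can be removed, or whether polylogarithmic dependence on $1/\varepsilon$ is possible. The exponents $1/L$ and $1/(2L+1)$ do not match. Our lower bound concerns accuracy only, so a single very accurate score might allow a number of evaluations polylogarithmic in $R/\sigma$.

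## Appendix A. Preliminary for Appendix

Call a density *regular* if it is the convolution of $\varphi_{\sigma^2}$ with a probability measure of finite second moment. Such a density is positive and smooth with bounded derivatives. Its Fisher information and its entropy $\mathrm{Ent}(\nu)=-\int\nu\ln\nu$ are finite. The densities $\nu$, $\mu$, $P_u\mu$ and $\nu^{[u]}$ of Section 3 are all regular. We use the following standard facts.

**(A1)** Let $Y$ have a regular density $\nu$, and let $W$ be independent of $Y$. The score of $Y+W$ is $\mathbb E[\nabla\ln\nu(Y)\mid Y+W]$. In particular, convolution does not increase $I$. If $W\sim N(0,tI)$, this score also equals $-\mathbb E[W\mid Y+W]/t$.

**(A2)** The score of a mixture of two regular densities is the posterior mean of the scores of its components.

**(A3)** (de Bruijn's identity) For regular $\nu$,
$$\mathrm{Ent}(P_h\nu)-\mathrm{Ent}(\nu)=\frac12\int_0^hI(P_t\nu)\,dt\le\frac h2I(\nu).$$

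**(A4)** (Second-order Stein formula; see Bellec and Zhang, 2021) Let $Z\sim N(0,I)$ and $F\in C^1(\mathbb R^d;\mathbb R^d)$, and suppose that $M=\mathbb E|F(Z)|^2+\mathbb E\|\nabla F(Z)\|_F^2$ is finite. Then $\langle F(Z),Z\rangle-\operatorname{div}F(Z)$ has mean zero and second moment at most $M$.

**(A5)** (Donsker–Varadhan) For probability measures $\mathbb P,\mathbb Q$, we have $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^f$ whenever the left side is defined.

## Appendix B. Omitted Details for Section 4

**Extra Notations** Fix a layer and keep the notation of Lemma 3. Let $b=\hat s-s$ and $\|b\|^2=\mathbb E_\mu|b|^2$, and define
$$\theta=\frac{nh}\tau,\qquad\alpha^2=hI(\nu)+\tau\|b\|^2,\qquad\beta=\sup_{u\le8nh}\mathrm{TV}(\nu,P_u\nu).$$
Our parameters satisfy $\theta=\eta/\rho\le1/12$. Let $\hat B(x,\cdot)=N(x+h\hat s(x),hI)$ be the sampler's step. For $f\ge0$, define
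$$J[f]=\gamma\iint f(x,y)\,\mu(y)\,\varphi_h(x-y)\,dx\,dy.$$
The marginals of this measure are $\gamma P_h\mu$ and $\gamma\mu$. By (2), both are at most $\mu$ pointwise. We often use $1-\gamma\le h/\tau$.

### B.1 One Step

**Lemma 9.** *We have $J[|s(x)-s(y)|^2]\le hI(\nu)/\tau$ and $\mathbb E_\mu\|\nabla s\|_F^2\le I(\nu)/\tau$. Moreover, both $J[|s(y)-\hat s(x)|^2]$ and $J[|s(x)-\hat s(y)|^2]$ are at most $2\alpha^2/\tau$.*

*Proof.* Let $y\sim\mu$, $x=y+\sqrt hZ$ and $\bar s=\nabla\ln P_h\mu$. By (A1), $\bar s(x)=\mathbb E[s(y)\mid x]$, so
$$\mathbb E|s(y)-s(x)|^2=I(\mu)-I(P_h\mu)+\mathbb E|\bar s(x)-s(x)|^2.$$

Apply (A2) to the mixture $\mu=(1-\gamma)\nu^{[h]}+\gamma P_h\mu$. The mean squared difference between the component's score and $s$ equals the difference of their second moments. Keeping only the contribution of the second component to that mean squared difference gives
$$\gamma\,\mathbb E|\bar s(x)-s(x)|^2\le(1-\gamma)I(\nu^{[h]})+\gamma I(P_h\mu)-I(\mu).$$
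Combining the two displays and using $I(\nu^{[h]})\le I(\nu)$, we get
$$\gamma\,\mathbb E|s(y)-s(x)|^2\le(1-\gamma)\big(I(\nu^{[h]})-I(\mu)\big)\le hI(\nu)/\tau.$$

This is the first claim, and it holds for every $h>0$. As $h\to0$, we have $(s(y+\sqrt hZ)-s(y))/\sqrt h\to\nabla s(y)Z$. Fatou's lemma then gives the second claim. The last claim follows from $|v+w|^2\le2|v|^2+2|w|^2$ and the bound on the marginals of $J$. ∎

**Lemma 10.** *Let $D(x)=\mathrm{KL}(B(x,\cdot)\|\hat B(x,\cdot))$. Then $J[D(x)]\le h\alpha^2/\tau$.*

*Proof.* With $(x,y)$ as in the previous proof, $B(x,\cdot)$ is the law of $y$ given $x$, and
$$\ln\frac{B(x,y)}{\hat B(x,y)}=\ln\mu(y)-\ln P_h\mu(x)-\langle\hat s(x),y-x\rangle+\frac h2|\hat s(x)|^2.$$
By (A3), the first two terms together have mean at most $\frac h2\mathbb E|s(y)|^2$. By (A1), $\mathbb E[y-x\mid x]=h\,\mathbb E[s(y)\mid x]$. Hence $\mathbb E D(x)\le\frac h2\mathbb E|s(y)-\hat s(x)|^2$. Multiply by $\gamma$ and apply Lemma 9. ∎

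### B.2 One Round

We compare three laws on paths $(y_0,\dots,y_n)$.

- Under $\mathbb Q$, $y_0\sim\mu$ and every step follows $\hat B$.
- Under $\mathbb U$, $y_0\sim\mu$ and every step follows $B$.
- Under $\mathbb F$, $y_n\sim\mu$ and $y_i=y_{i+1}+\sqrt hZ_i$, with independent $Z_i\sim N(0,I)$.

Let $V_i=\prod_{l<i}(1-k(y_l))$ and $V=V_n$. Applying (3) repeatedly gives
$$V\,d\mathbb U=e^{-\theta}\,d\mathbb F. \tag{6}$$
The same calculation shows that $y_i$ has density $\gamma^i\mu$ under $V_i\,d\mathbb U$. Thus, for $f\ge0$,
$$\mathbb E_{\mathbb U}[V_if(y_i)]\le\mathbb E_\mu f,\qquad\mathbb E_{\mathbb U}[V_{i+1}f(y_i,y_{i+1})]\le J[f]. \tag{7}$$
Define the event $G=\{V\ge1/2\}$. Since $V_i$ is nonincreasing, $\mathbf 1_G\le2V\le2V_i$ for all $i$.

**Lemma 11.** *We have $\mathbb E_\mu\big(k-\frac1{4n}\big)_+\le h\beta/\tau$ and $\mathbb U(G^c)\le4\theta\beta$.*

*Proof.* Iterating (2) with $u=h$, and using $\gamma^{8n}=e^{-8\theta}\ge1/2$, gives
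$$\mu\ge(1-\gamma)\sum_{i<8n}\gamma^iP_{ih}\nu^{[h]}\ge4n(1-\gamma)\,\tilde\nu,\qquad\text{where }\ \tilde\nu=\frac1{8n}\sum_{i<8n}P_{ih}\nu^{[h]}.$$
Therefore $\mathbb E_\mu(k-\frac1{4n})_+\le(1-\gamma)\,\mathrm{TV}(\nu^{[h]},\tilde\nu)$. Since $\nu^{[h]}$ is a convolution of $\nu$, this distance is at most $\beta$. This proves the first claim.

Next,
$$1-V=\sum_{i<n}V_ik(y_i)\le\frac14+\sum_{i<n}V_i\Big(k(y_i)-\frac1{4n}\Big)_+.$$
The last sum exceeds $1/4$ on $G^c$, and by (7) its mean is at most $nh\beta/\tau=\theta\beta$. Markov's inequality gives the second claim. ∎

Let $\mathbb U'$ be the law under which $y_0\sim\mu$, and the step from $y_i$ follows $B$ if $V_{i+1}\ge1/2$ and follows $\hat B$ otherwise. This is well defined because $V_{i+1}$ depends only on $y_0,\dots,y_i$. The laws $\mathbb U'$ and $\mathbb U$ agree on $G$. Their marginals on $(y_0,\dots,y_i)$ agree on $\{V_{i+1}\ge1/2\}$.

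**Lemma 12.** *We have $\mathrm{KL}(\mathbb U'\|\mathbb Q)\le2\theta\alpha^2$ and $\mathrm{TV}(\mathbb U,\mathbb Q)\le4\theta\beta+\sqrt\theta\,\alpha$.*

*Proof.* By the chain rule, (7) and Lemma 10,
$$\mathrm{KL}(\mathbb U'\|\mathbb Q)=\sum_{i<n}\mathbb E_{\mathbb U}\big[\mathbf 1\{V_{i+1}\ge\tfrac12\}D(y_i)\big]\le2n\,J[D(x)]\le2\theta\alpha^2.$$
Pinsker's inequality gives $\mathrm{TV}(\mathbb U',\mathbb Q)\le\sqrt\theta\,\alpha$. Also $\mathrm{TV}(\mathbb U,\mathbb U')\le\mathbb U(G^c)\le4\theta\beta$. ∎

The next lemma shows that the stopping rule is accurate.

**Lemma 13.** *If $\alpha\le1$, then*
$$\mathbb E_{\mathbb U}\big[\mathbf 1_G|\hat V-V|\big]\le3\sqrt\theta\,\alpha+\theta\Big(\tau\|b\|\sqrt{I(\mu)}+5\beta+\frac1n\Big).$$

*Proof.* Let $r=h\nu/(\tau\mu)$ and $a=\sum_{i<n}r(y_i)\ge0$. The map $v\mapsto\min\{1,e^{-v}\}$ is $1$-Lipschitz, so
$$|\hat V-V|\le|\hat a-a|+|e^{-a}-V|. \tag{8}$$
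Substituting (4) into $a$ and comparing with (5) gives $2(a-\hat a)=S_1-S_2+S_3$, where
$$S_1=\sum_{i<n}\Big(\big\langle s(y_i)-\hat s(y_{i+1}),\,y_i-y_{i+1}\big\rangle-h\operatorname{div}s(y_i)\Big),$$
$$S_2=\sum_{i<n}\big\langle b(y_i),\,y_{i+1}-y_i-h\hat s(y_i)\big\rangle,\qquad S_3=h\sum_{i<n}\langle b(y_i),s(y_i)\rangle.$$
Here we used $|\hat s|^2-|s|^2=\langle b,\hat s\rangle+\langle b,s\rangle$.

*The sum $S_1$.* Under $\mathbb F$, its $i$-th term equals
$$\sqrt h\,\big(\langle F(Z_i),Z_i\rangle-\operatorname{div}F(Z_i)\big),\qquad\text{where }\ F(z)=s(y_{i+1}+\sqrt hz)-\hat s(y_{i+1}).$$
Apply (A4) conditionally on $y_{i+1},\dots,y_n$. Its integrability condition holds almost surely by (6), (7) and Lemma 9. The terms are therefore martingale differences as $i$ decreases, and
$$\mathbb E_{\mathbb F}S_1^2\le h\sum_{i<n}\mathbb E_{\mathbb F}\Big[|s(y_i)-\hat s(y_{i+1})|^2+h\|\nabla s(y_i)\|_F^2\Big].$$
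Multiplying by $e^{-\theta}$ and using (6), (7) and Lemma 9 gives $\mathbb E_{\mathbb U}[VS_1^2]\le nh\cdot3\alpha^2/\tau=3\theta\alpha^2$. Hence $\mathbb E_{\mathbb U}[\mathbf 1_G|S_1|]\le\sqrt{6\theta}\,\alpha$.

*The sum $S_2$.* Let $M$ be this sum with its $i$-th term multiplied by $\mathbf 1\{V_{i+1}\ge1/2\}$, and let
$$W=h\sum_{i<n}\mathbf 1\{V_{i+1}\ge\tfrac12\}\,|b(y_i)|^2.$$
Under $\mathbb Q$, the vectors $y_{i+1}-y_i-h\hat s(y_i)$ are $N(0,hI)$ given the past. Thus $\mathbb E_{\mathbb Q}\exp(\lambda|M|-\lambda^2W/2)\le2$ for all $\lambda>0$. By (7), $\mathbb E_{\mathbb U'}W\le2nh\|b\|^2\le2\theta\alpha^2$. Now (A5) and Lemma 12 give
$$\lambda\,\mathbb E_{\mathbb U'}|M|\le\lambda^2\theta\alpha^2+2\theta\alpha^2+\ln2\le\lambda^2\theta\alpha^2+1.$$
Take $\lambda=1/(\sqrt\theta\,\alpha)$. On $G$ we have $M=S_2$ and $\mathbb U'=\mathbb U$, so $\mathbb E_{\mathbb U}[\mathbf 1_G|S_2|]\le2\sqrt\theta\,\alpha$.

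*The sum $S_3$.* By (7) and the Cauchy–Schwarz inequality, $\mathbb E_{\mathbb U}[\mathbf 1_G|S_3|]\le2nh\|b\|\sqrt{I(\mu)}$.

Since $(\sqrt6+2)/2\le3$, the three bounds give
$$\mathbb E_{\mathbb U}[\mathbf 1_G|\hat a-a|]\le3\sqrt\theta\,\alpha+\theta\tau\|b\|\sqrt{I(\mu)}.$$

*The second term of (8).* Both $e^{-a}$ and $V$ are products of numbers in $[0,1]$, so
$$|e^{-a}-V|\le\sum_{i<n}\big|e^{-r(y_i)}-1+k(y_i)\big|\le\sum_{i<n}\Big(|r(y_i)-k(y_i)|+\tfrac12k(y_i)^2\Big).$$
We have
$$\mathbb E_\mu|r-k|=\Big\|\frac h\tau\nu-(1-\gamma)\nu^{[h]}\Big\|_1\le\frac h\tau\Big(\frac h{2\tau}+2\beta\Big).$$
Also $k^2\le\frac k{4n}+(k-\frac1{4n})_+$ and $\mathbb E_\mu k=1-\gamma$, so Lemma 11 gives $\mathbb E_\mu k^2\le\frac h\tau(\frac1{4n}+\beta)$. Using (7) and $h/\tau=\theta/n$, we conclude that
$$\mathbb E_{\mathbb U}\big[\mathbf 1_G|e^{-a}-V|\big]\le2\theta\Big(\frac\theta{2n}+\frac1{8n}+\frac{5\beta}2\Big)\le\theta\Big(5\beta+\frac1n\Big).$$
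Substituting both estimates into (8) proves the lemma. ∎

### B.3 One Layer

**Lemma 14.** *If $x\sim\mu$, then the law of $\mathrm{Reverse}_j(x)$ is within total variation distance*
$$e^{-N\theta}+20\beta+\frac2n+\frac{6\alpha}{\sqrt\theta}+2\tau\|b\|\sqrt{I(\mu)}$$
*of $\nu$.*

*Proof.* We may assume $\alpha\le1$, since otherwise the bound exceeds $1$. Let $\delta$ be the $L^1$ distance between the measures $\hat V\,d\mathbb Q$ and $V\,d\mathbb U$. Since $\hat V,V\in[0,1]$, Lemmas 11–13 give
$$\begin{aligned}\delta&\le2\,\mathrm{TV}(\mathbb U,\mathbb Q)+\mathbb U(G^c)+\mathbb E_{\mathbb U}[\mathbf 1_G|\hat V-V|]\\&\le\theta\Big(17\beta+\frac1n+\frac{5\alpha}{\sqrt\theta}+\tau\|b\|\sqrt{I(\mu)}\Big).\end{aligned}$$

Consider the ideal procedure that uses $B$ and $V$ in place of $\hat B$ and $\hat V$, with no limit on the number of rounds. Let $K(x,\cdot)$ and $\hat K(x,\cdot)$ be the sub-probability laws of the next round's starting point in the ideal and actual procedures. Their missing mass is the probability of returning $x$. Projecting paths to $(y_0,y_n)$ shows that
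$$\int\mu(x)\,\|K(x,\cdot)-\hat K(x,\cdot)\|_1\,dx\le\delta.$$

By (6), $\mu K=e^{-\theta}\mu$ and $\mu(x)K(x,\mathbb R^d)=e^{-\theta}P_{nh}\mu(x)$. So the ideal procedure begins round $m+1$ with sub-probability density $e^{-m\theta}\mu$. By (2), its output has density
$$\sum_{m\ge0}e^{-m\theta}\big(\mu-e^{-\theta}P_{nh}\mu\big)=\nu^{[nh]},$$
which is within $\beta$ of $\nu$.

Couple the two procedures optimally in each round for as long as they agree. From a common point $x$, their outcomes differ with probability at most $\|K(x,\cdot)-\hat K(x,\cdot)\|_1$. The probability of a disagreement in the first $N$ rounds is therefore at most
$$\sum_{m\ge0}e^{-m\theta}\delta\le\frac{1.05\,\delta}\theta,$$
where we used $\theta\le1/12$. The ideal procedure survives $N$ rounds with probability $e^{-N\theta}$. The total error is at most $\beta+1.05\,\delta/\theta+e^{-N\theta}$, which gives the claim. ∎

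### B.4 Proof of Theorem 4

In layer $j$ we have $nh=\eta\tau_{j-1}$ and $\theta=\eta/\rho$. Lemma 2 and the accuracy of $\hat s_j$ give
$$\beta\le8\eta,\qquad\frac{hI(\nu)}\theta\le\frac{2d\rho\ln\rho}n\le\eta^2,\qquad\tau\|b\|^2\le2\varepsilon_{\rm sc}^2\ln\rho,\qquad\tau I(\mu)\le2d\ln\rho.$$
Also $e^{-N\theta}\le\eta$ and $1/n\le\eta$. By Lemma 14, $\mathrm{Reverse}_j$ maps $\mu_j$ to a law within
$$169\eta+6\varepsilon_{\rm sc}\sqrt{2\rho\ln\rho/\eta}+4\varepsilon_{\rm sc}\sqrt d\,\ln\rho$$
of $\mu_{j-1}$.

Markov kernels do not increase total variation, so these errors add over the $L$ layers. By Lemma 2, the two ends of the stack contribute at most $\varepsilon/2$. The error bound follows from $169L\eta\le\varepsilon/2$ and $6\sqrt{800}\le170$.

The algorithm makes at most $LN(n+1)=O(Ld\rho^2\eta^{-3}\ln\rho\,\ln(1/\eta))$ evaluations, which is the stated count. ∎

## Appendix C. Omitted Details for Section 5

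### C.1 Proof of Theorem 7

By scale invariance, take $R=1$, so that $\sigma\le1$. Below, $C$ denotes universal constants. For a frequency $\omega\in[1,1/\sigma]$ to be chosen, let
$$p^\pm(x)=\varphi_1(x)\big(1\pm\tfrac12\sin\omega x\big).$$
The perturbation is odd, so both are probability densities with second moment $1$. If $Y\sim N(0,1)$, then $Y$ given $Y+\sqrt tZ=x$ has law $N(\frac x{1+t},\frac t{1+t})$. Hence $P_tp^\pm=\varphi_{1+t}\,(1\pm\frac12\psi_t)$, where
$$\psi_t(x)=g(t)\sin\frac{\omega x}{1+t},\qquad g(t)=\exp\Big(-\frac{\omega^2t}{2(1+t)}\Big).$$

**The targets are far apart.** Using $|\sin|\ge\sin^2$ and $1\le\omega\le1/\sigma$,
$$\begin{aligned}\mathrm{TV}(P_{\sigma^2}p^+,P_{\sigma^2}p^-)&=\frac12\int\varphi_{1+\sigma^2}|\psi_{\sigma^2}|\ge\frac{g(\sigma^2)}4\Big(1-e^{-2\omega^2/(1+\sigma^2)}\Big)\\&\ge\frac{e^{-1/2}(1-e^{-1})}4>0.09.\end{aligned}$$

**One estimate serves both distributions.** Fix $j$, write $T=T_j$, and set
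$$m=\mathbb E[1/T],\qquad z=\mathbb E\,(1+T)^{-1/2},\qquad\omega_j=\sqrt{m/z}.$$
Let $x\sim N(0,1+T)$ given $T$, and let $\mu^0$ be the density of $x$. Expectations below refer to this joint law.

The noisy densities are $\mu^\pm=\mu^0(1\pm f/2)$, where $f(x)=\mathbb E[\psi_T(x)\mid x]\in[-1,1]$. Take $\hat s_j=(\ln\mu^0)'$. Then
$$\int\mu^\pm\,\big|\hat s_j-(\ln\mu^\pm)'\big|^2=\mathbb E\,\frac{f'(x)^2/4}{1\pm f(x)/2}\le\frac12\,\mathbb E f'(x)^2. \tag{9}$$
The posterior weight of $T=t$ is proportional to $\varphi_{1+t}(x)$, so differentiation gives
$$f'(x)=\mathbb E[\psi_T'(x)\mid x]-\mathrm{Cov}\Big(\psi_T(x),\frac x{1+T}\,\Big|\,x\Big).$$
Write $f'=f_1'+f_2'$ by splitting $g$ into $g_1=g\mathbf 1\{t\le1/2\}$ and $g_2=g\mathbf 1\{t>1/2\}$.

*Large variances.* We have $g_2\le e^{-\omega^2/6}$. Both $\mathbb E(1+T)^{-2}$ and $\mathbb E[x^2/(1+T)^2]=\mathbb E(1+T)^{-1}$ are at most $m$. By the Jensen and Cauchy–Schwarz inequalities,
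$$\mathbb Ef_2'(x)^2\le(1+\omega)^2e^{-\omega^2/3}\,m\le Cm/\omega^2. \tag{10}$$

*Small variances.* Let $\Gamma(x)=\mathbb E[g_1(T)\mid x]\in[0,1]$. Since $x/(1+T)$ lies between $0$ and $x$,
$$|f_1'(x)|\le(\omega+|x|)\,\Gamma(x)\le\omega(1+|x|)\,\Gamma(x).$$
We bound $A=\mathbb E[(1+|x|)^2\Gamma(x)^2]$ in two ways. First, $\Gamma^2\le\Gamma$ gives
$$A\le\mathbb E[(1+|x|)^2g_1(T)]\le C\,\mathbb P(T\le\tfrac12)\le Cz.$$
Second, $\mu^0\ge z\varphi_1$ pointwise. For $t\le1/2$ we also have $\varphi_{1+t}\le\sqrt{3/2}\,\varphi_{3/2}$ and $g(t)\le e^{-\omega^2t/3}\le3/(\omega^2t)$. Therefore $\mu^0\Gamma\le C(m/\omega^2)\varphi_{3/2}$, and
$$A=\int(1+|x|)^2\frac{(\mu^0\Gamma)^2}{\mu^0}\le\frac{Cm^2}{z\omega^4}\int(1+|x|)^2\frac{\varphi_{3/2}^2}{\varphi_1}\le\frac{Cm^2}{z\omega^4}.$$
The last integral is finite because $\varphi_{3/2}^2/\varphi_1$ is proportional to $e^{-x^2/6}$. The two bounds give
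$$\mathbb Ef_1'(x)^2\le\omega^2A\le Cm\min\Big\{\frac{\omega^2}{\omega_j^2},\frac{\omega_j^2}{\omega^2}\Big\}. \tag{11}$$

**Choice of the frequency.** Let $\kappa=\sigma^{-1/(2L+1)}\ge1$. Each open interval $(\omega_j/\kappa,\omega_j\kappa)$ contains at most one of the $L+1$ numbers $\kappa,\kappa^3,\dots,\kappa^{2L+1}=1/\sigma$, and it is empty if $\kappa=1$. Choose $\omega$ among these numbers and outside all $L$ intervals.

Then (9), (10) and (11) bound the squared error of every $\hat s_j$ by $C\kappa^{-2}\,\mathbb E[1/T_j]$, under both $p^+$ and $p^-$. This is the claimed accuracy. A sampler given these functions has the same output law in both cases. By the triangle inequality, that law is at distance more than $0.045$ from one of the two targets. ∎
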